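\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}

\begin{document}

\title{Optimal random prices for any number of priority classes in an $M/M/1$ queue}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an unobservable $M/M/1$ queue with homogeneous customers who cannot balk, one free class and $n$ paid priority classes. Each customer independently draws a menu of prices, and a mechanism is judged by the revenue in its worst equilibrium. Haviv and Winter solved the case $n=1$. We derive the supremum of this revenue in closed form for every $n$ and every load $\rho<1$. It is approached by mechanisms with a unique equilibrium, in which everybody buys the same class. At every load, finitely many classes suffice for the supremum to equal the revenue of an auction with a continuum of priority levels. The number needed is asymptotic to $1/((1-\rho)|\log(1-\rho)|)$ as $\rho\to1$. If all customers must face the same prices, no finite number suffices.
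\end{abstract}

\section{Introduction}

Priority is often sold in more than one grade. Airlines have several boarding groups, and amusement parks sell both an express pass and a pass that overtakes it. The usual explanation is that customers differ in their waiting costs and that the grades sort them.

Several grades are useful even when there is nothing to sort. Priority is worth more when more people have it, so a high price may come with one equilibrium in which all buy and another in which none do. See \cite{HH}, pp.~83--85. A cheap intermediate grade can upset the second equilibrium. Once customers have crowded into this grade, the next one becomes attractive, and so on.

Haviv and Winter \cite{HW} studied a monopoly that has one paid class and expects the worst equilibrium. Let $\mu$ be the service rate and $\rho$ the load. They showed that the optimal mechanism charges a random price and collects $-\log(1-\rho)/(\mu(1-\rho))$ per customer. They compared this with the larger revenue $\rho/(\mu(1-\rho)^2)$ of the auction of Glazer and Hassin \cite{GH}, where a higher payment always buys a higher priority, and they stressed that the auction has a continuum of levels. Is the continuum needed, and what exactly is each additional class worth?

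The mechanism of \cite{HW} is of the divide-and-conquer kind: some agents get an offer they accept regardless of the others, and their acceptance persuades the rest. See \cite{Seg} and \cite{Win}, and see \cite{HLR} for buyers with private values. The use of intermediate offers that nobody takes in equilibrium also goes back to \cite{Seg}. These arguments rely on strategic complementarity, which a queue with three or more classes lacks. When more customers are two classes above me, I gain less from moving one class up. Further equilibrium analyses of queues with two classes appear in \cite{CWX} and \cite{CS}. The welfare effects of selling priority, also with several classes, are studied in \cite{GW}.

This paper solves the problem of \cite{HW} for homogeneous customers and any number $n$ of paid classes, when each customer independently draws a menu of prices. For $n\ge2$ there is a critical load $\rho_n$, with
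\[
\rho_2=2/3,\qquad \rho_3\approx0.840,\qquad \rho_4\approx0.899,\qquad \rho_5\approx0.928,
\]
and $\rho_n\to1$. If $\rho\le\rho_n$, the monopoly can come arbitrarily close to the revenue of the auction. If $\rho>\rho_n$, the supremum of what it can guarantee is
\[
\frac{n}{\mu(1-\rho)}\Big(\log r+\frac{n-1}{r}\Big),
\]
where $r$ is the larger root of $r+(n-1)+(n-1)^2/r=1/(1-\rho)$.

The idea is to repeat the scheme of \cite{HW} between every two adjacent classes. Nobody pays more than the free class would cost him in extra waiting, so a customer who is charged much for one step should be charged little for the others. The best way of arranging this is a dependence structure due to Wang and Wang \cite{WW}, which is used in risk aggregation. Even then some total charges have to be cut, and cutting them may create equilibria in which the customers spread over several classes. The main work is to rule out all such equilibria at an arbitrarily small loss of revenue.

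The model is given in Section~2. Section~3 states the optimal mechanism and proves its optimality. Section~4 deals with a monopoly that must offer everybody the same prices. There we find the optimal revenue when $n\le\rho/(1-\rho)$, and for every $n$ among price lists whose unique equilibrium uses a single class. We also show that the optimal revenue is then below that of the auction for every $n$.

\section{The model}

Customers arrive at an $M/M/1$ queue with arrival rate $\lambda$ and service rate $\mu$, where $\rho=\lambda/\mu\in(0,1)$. All of them join, none observes the queue, and each loses one unit of money per unit of time in the system. We take $\mu=1$. For a general $\mu$, all prices and revenues are divided by $\mu$. Denote
\[
U=\frac1{1-\rho},\qquad A=U-1=\rho U .
\]
In the notation of \cite{HW}, $A=f(0)$ and $AU=f(1)$.

The classes are $0,1,\dots,n$. A higher class has preemptive priority over a lower one, and each class is served first-come first-served. Let $q_j$ be the fraction of customers in classes $j$ and above, and let $u_j=1/(1-\rho q_j)$. Thus $U=u_0\ge u_1\ge\dots\ge u_{n+1}=1$. The mean time in the system of a customer in class $j$ is $W_j=u_ju_{j+1}$, also when nobody else uses this class. See, e.g., \cite{Hav}. The value of the step from class $j-1$ to class $j$ is therefore
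\begin{equation}\label{step}
W_{j-1}-W_j=u_j(u_{j-1}-u_{j+1})\le Au_j .
\end{equation}

By the \emph{load} of a set of customers we mean $\rho$ times its fraction of the population. Classes $j$ and above have load $1-1/u_j$, and the classes below $j$ have load $1/u_j-1/U$. The mean waiting time over all customers does not depend on their choices:
\begin{equation}\label{mean}
\frac1\rho\sum_{j=0}^n\Big(\frac1{u_{j+1}}-\frac1{u_j}\Big)W_j=\frac{u_0-u_{n+1}}{\rho}=U .
\end{equation}

A \emph{mechanism} is the distribution of a menu $(P_1,\dots,P_n)\in[0,\infty]^n$. Class $0$ is free, so $P_0=0$. The distribution is public, and each customer privately draws a menu, independently of everything else. He then selects a class $J$, possibly at random. This is an \emph{equilibrium} if $J$ almost surely minimizes $P_j+W_j$, where $q_j=\P(J\ge j)$. The revenue is $\E P_J$. We use the theorem of Schmeidler \cite{Sch} that a nonatomic game with finitely many actions has an equilibrium if the costs are measurable in the player and continuous in the fractions choosing the actions. (Prices above $U^2$ can be replaced by $U^2$, which is never paid.)

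Denote by $R_n$ the supremum over all mechanisms of the lowest equilibrium revenue. Class $0$ never costs more than $U^2$, so by (\ref{mean}) no equilibrium yields more than $U^2-U=AU$. This is the revenue of the auction. See \cite{HW}, Section~3.2.

Finally, let $\xi$ be a random variable on $[1,U]$ with
\begin{equation}\label{xi}
\rho\,\P(\xi\le x)=1-\frac1x,\qquad \rho\,\P(\xi>x)=\frac1x-\frac1U .
\end{equation}
The random price of \cite{HW} is $A\xi$, and their result is $R_1=A\,\E\xi=U\log U$.

\section{Profit maximization: Random menus}

For $r\ge1$ define
\[
\psi(r)=\int_0^1\frac{1-x}{1+x(r-1)}\,dx=\frac{r\log r-r+1}{(r-1)^2}.
\]
This function strictly decreases from $\psi(1)=1/2$ to $0$. For $n\ge2$, let $r_n$ be the solution of $\psi(r_n)=1/n$. The inequalities $\sqrt r\le(r-1)/\log r\le(r+1)/2$ give
\begin{equation}\label{psi}
\frac1{1+r}\le\psi(r)\le\frac1{1+\sqrt r},\qquad\text{and hence}\qquad n-1\le r_n\le(n-1)^2 .
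\end{equation}
Let
\[
\chi_n(r)=r+(n-1)+\frac{(n-1)^2}r,\qquad U_n=\chi_n(r_n),\qquad \rho_n=1-\frac1{U_n}.
\]
The function $\chi_n$ is increasing on $[n-1,\infty)$. It follows that $3=U_2<U_3<\cdots$ and $U_n\to\infty$.

\begin{theorem}\label{main}
Let $n\ge2$. If $\rho\le\rho_n$, then $R_n=AU$. If $\rho>\rho_n$, then
\begin{equation}\label{formula}
R_n=nU\Big(\log r^*+\frac{n-1}{r^*}\Big)<AU,
\end{equation}
where $r^*$ is the larger root of $\chi_n(r)=U$. In both cases, $R_n$ is approached by mechanisms that have a unique equilibrium, in which all customers buy the highest class on offer.
\end{theorem}

For example, when $\rho=0.9$ the values of $R_1,\dots,R_5$ are approximately $23.0$, $45.9$, $68.3$, $89.4$ and $90$. The last is the revenue of the auction.

\subsection{The mechanism}

Classes can be closed by an infinite price. If $U\le U_n$, we therefore use only the first $n'$ paid classes, where $n'\ge2$ is the smallest index with $U\le U_{n'}$. Accordingly, in this subsection we assume that either $n=2$, or $n\ge3$ and $U\ge U_{n-1}$. Write $N=n-1$.

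For $1\le r\le U$ let
\[
b(r)=\frac{U(r+N)}{U+N},\qquad a(r)=\frac{b(r)}r,\qquad H(r)=b(r)+Na(r).
\]
As $r$ grows, the interval $[a(r),b(r)]$ expands from a single point to $[1,U]$. Direct computation gives
\begin{equation}\label{ab}
1-\frac1{a(r)}=N\Big(\frac1{b(r)}-\frac1U\Big),\qquad H(r)=U\,\frac{\chi_n(r)+N}{U+N}.
\end{equation}
We also need the constants
\[
c=U-N+1,\qquad \theta=\frac{c-1}{A},\qquad \sigma=c-\frac{N(N-1)}U .
\]
The last one is chosen so that $b(\sigma)=c$. For $n=2$ we have $c=\sigma=U$ and $\theta=1$. For $n\ge3$,
\begin{equation}\label{c}
2\le N\le c\le A\qquad\text{and}\qquad \sigma\ge r_{n-1}.
\end{equation}
Indeed, $U\ge U_{n-1}\ge3(N-1)$ gives $c\ge2(N-1)\ge N$. Also, $\sigma$ increases with $U$, so it suffices to check the last inequality at $U=U_{n-1}$. There, with $r=r_{n-1}$,
\[
\sigma-r=\frac{N-1}{rU}\big((N-1)(U-r)-r\big)\ge0,
\]
because $U-r\ge N-1$ and $r\le(N-1)^2$.

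\medskip\noindent{\bf Ranks.}
Each customer draws a \emph{rank} $\xi_j$ for each step $j=1,\dots,n$. The joint distribution follows the construction of Wang and Wang and uses their theorem \cite{WW} (see also \cite{Wang}, Section~2.2): \emph{if a distribution has a monotone density on $[a,b]$ and its mean lies between $a+(b-a)/n$ and $b-(b-a)/n$, then there are $n$ random variables with this distribution whose sum is constant.}

Let $t=\min\{r_n,\sigma\}$. Take disjoint events $E_1,\dots,E_n$, each of probability $\P(\xi>b(t))$. On $E_i$, draw $\xi_i$ from the distribution of $\xi$ given $\xi>b(t)$. If the outcome is $b(r)$, set all the other ranks equal to $a(r)$.

By (\ref{xi}) and (\ref{ab}), the remaining event $E_0$ has probability $\P(a(t)\le\xi\le b(t))$, which is zero if $t=1$. Otherwise, conditionally on this interval, $\xi$ has a decreasing density and mean $a(t)+(b(t)-a(t))\psi(t)$, where $1/n\le\psi(t)\le1/2$. So on $E_0$ we can give all the ranks this conditional distribution and a constant sum.

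By (\ref{ab}), each $\xi_j$ is now distributed as $\xi$. Denote $S=\xi_1+\dots+\xi_n$. Outside $E_0$ we have $S=H(r)$. On $E_0$,
\begin{equation}\label{body}
S=H(t)+(n\psi(t)-1)(b(t)-a(t)),
\end{equation}
which equals $H(t)$ when $t=r_n$.

A customer is of \emph{type $i$} if $\xi_i>c$. As $c\ge b(t)$, nobody has two types. A customer without a type is called \emph{regular}. All the ranks of a regular customer are at least $a(\sigma)$, while a customer of type $i$ has $\xi_j\le a(\sigma)$ for $j\ne i$. The next lemma leaves room to cut the total charge of a regular customer without making any single step too cheap.

\begin{lemma}\label{room}
Let $n\ge3$ and $U\ge U_{n-1}$. Then $\theta a(\sigma)\le1$, $\theta c\le c-1$, and every regular customer has
\[
\sum_{j=1}^n\max\{1,\theta\xi_j\}\le U .
\]
\end{lemma}

\begin{proof}
Write $a=a(\sigma)=c/\sigma$. By (\ref{ab}) and (\ref{c}),
\begin{equation}\label{a}
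1-\frac1a=\frac{N(N-1)}{Uc}\le\frac{N-1}A=1-\theta .
\end{equation}
Hence $a\le1/\theta=1+(N-1)/(c-1)$. The second claim is equivalent to $c\le A$.

If at most one of the numbers $\theta\xi_j$ exceeds $1$, the sum is at most $(c-1)+N=U$. Otherwise it is at most $\theta S+(N-1)(1-\theta a)$. Define $\Delta$ by $S=c+(N+\Delta)a$. The last bound is at most $U$ if and only if
\begin{equation}\label{goal}
(1+\Delta)a\le\frac{(N-1)c}{c-1}.
\end{equation}
If $t=r_n$, a regular customer has $S=H(r)$ for some $r\in[r_n,\sigma]$. Then $S\le H(\sigma)$, so $\Delta\le0$ and (\ref{goal}) follows from $a\le1/\theta$.

Suppose that $t=\sigma$. By (\ref{body}), $\Delta=(n\psi(\sigma)-1)(\sigma-1)$. Put $s=\sqrt\sigma$. From (\ref{c}) and (\ref{psi}), respectively,
\begin{equation}\label{Delta}
\Delta\le\frac{s^2-1}N\qquad\text{and}\qquad \Delta\le(N-s)(s-1).
\end{equation}
There are three cases.

(a) $N\ge3$ and $c\le(N-1)^2$. The first bound in (\ref{Delta}) gives
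\[
(1+\Delta)a\le\frac{(N-1)a+c}N\le N-1+\frac{(N-1)^2}{N(c-1)}\le\frac{(N-1)c}{c-1}.
\]

(b) $N\ge3$ and $c>(N-1)^2$. Now $U>N(N-1)$, so the equality in (\ref{a}) gives $a\le c/(c-1)$. It remains to see that $\Delta\le N-2$. For $s\le N-1$ use the first bound in (\ref{Delta}). For $s\ge N-1$ use the second, which is decreasing in this range.

(c) $N=2$. Here $\sigma=U-1-2/U$ and $a=\frac c{c-1}\cdot\frac U{U+1}$, so (\ref{goal}) reads $\Delta\le1/U$. By the second bound in (\ref{Delta}), it suffices that $3s\le U+1-1/U$. This holds because
\[
\Big(U+1-\frac1U\Big)^2-9\sigma=\frac{(U-4)^2(U+1)}U+\frac1{U^2}>0.\qedhere
\]
\end{proof}

\noindent{\bf Prices.}
The menu is
\begin{equation}\label{menu}
P_h=\kappa A(\delta_1+\dots+\delta_h),\qquad 1\le h\le n,
\end{equation}
where $\kappa<1$ is close to $1$. For $n=2$ take $\delta_2=\xi_2$ and $\delta_1=\min\{\xi_1,U-\xi_2\}$. For $n\ge3$ the increments $\delta_j$ are as follows.
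\begin{itemize}
\item A regular customer gets the point of the segment from $(\max\{1,\theta\xi_j\})_{j}$ to $(\xi_j)_{j}$ whose coordinates add up to $\min\{U,S\}$. This point exists by Lemma~\ref{room}.
\item A customer with $\xi_2>A$, who is necessarily of type $2$, is called a \emph{decoy}. He gets $\delta_1=U-\xi_2$, $\delta_2=c-\delta_1$, and $\delta_j=1$ for $j\ge3$.
\item Any other customer of type $i$ gets $\delta_i=c-1$ and $\delta_j=1$ for $j\ne i$.
\end{itemize}
By construction and by Lemma~\ref{room}, every customer has
\begin{equation}\label{prop}
0\le\delta_j\le\xi_j,\qquad \sum_{j=1}^n\delta_j=\min\{U,S\},\qquad \delta_j\ge\theta\min\{\xi_j,c\}\ \text{ for }j\ge2 .
\end{equation}
When $n\ge3$, all increments are at least $1$, except for the first increment of a decoy.

\begin{theorem}\label{unique}
Let $n=2$, or let $n\ge3$ and $U\ge U_{n-1}$. If $U^3/(U^3+1)\le\kappa<1$, then under the mechanism (\ref{menu}) the unique equilibrium is that all customers buy class $n$.
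\end{theorem}

\begin{proof}
If all buy class $n$, it costs at most $U+\kappa AU<U^2$, while the waiting time in any other class is $U^2$. So this is an equilibrium.

Consider any equilibrium. Let $j$ and $m$ be the lowest and the highest classes with positive load, and suppose that $j<n$. Put $w=u_{j+1}$. Then $u_j=U$, $W_j=Uw$, and class $j$ has load $1/w-1/U>0$. If $h>j$ and $h\ge m$, then $W_h=u_h\le w$, so
\begin{equation}\label{low}
W_j-W_h\ge Aw .
\end{equation}
We will show that too few customers are willing to be in class $m$.

\emph{Step 1: $m\ge j+2$.} Otherwise (\ref{low}) applies to $h=j+1$, so the members of class $j$ have $\xi_{j+1}\ge\delta_{j+1}\ge w/\kappa$. By (\ref{xi}), the load of such customers is less than $1/w-1/U$, a contradiction.

If $n=2$, we now have $j=0$ and $m=2$. A member of class $0$ has $Aw\le P_2\le\kappa AU$, so $u_{m-1}\le\kappa c$. Steps 2--4 prove the same inequality for $n\ge3$.

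\emph{Step 2: for all $h>j$,}
\begin{equation}\label{high}
W_j-W_h\le\kappa A(U-n+h-j).
\end{equation}
A member of class $j$ has $W_j-W_h\le P_h-P_j$. If his $n-(h-j)$ increments outside $j+1,\dots,h$ are all at least $1$, this gives (\ref{high}). The only exception is a decoy when $j\ge1$. If $j\ge2$, a decoy has $P_h-P_j=\kappa A(h-j)$, which also gives (\ref{high}) since $U-n=c-2\ge0$. If $j=1$, a decoy in class $1$ has $Aw\le P_n-P_1=\kappa A\xi_2$. As in Step~1, such customers cannot fill the class, so it has a member who is not a decoy. This proves (\ref{high}).

For a customer of type $i\ge j+2$, decoy or not, and for $h\ge i$, the right-hand side of (\ref{high}) is exactly $P_h-P_j$. Hence \emph{such a customer weakly prefers class $j$ to every class $h\ge i$.}

\emph{Step 3: $W_j-W_{j+1}\ge A$.} We have $W_j-W_{j+1}=w(U-u_{j+2})\ge w(U-w)$, which is at least $A$ when $1\le w\le A$. Suppose that $w>A$. Taking $h=n$ in (\ref{low}) and (\ref{high}) gives $w\le U-j$, so $j=0$.

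Assume that $u_2\ge A$. Then the customers with $\xi_2>u_2$ are decoys, and they have
\[
P_1=\kappa A(U-\xi_2)<w(U-u_2)=W_0-W_1 .
\]
They strictly prefer class $1$ to class $0$, so by Step~2 they are all in class $1$. But their load, $1/u_2-1/U$, is the entire load of classes $0$ and $1$. This leaves nothing for class $0$, a contradiction. Hence $u_2<A$ and $w(U-u_2)>A$.

\emph{Step 4: $u_{m-1}\le\kappa c$.} If $m=j+2$, this follows from (\ref{low}) and (\ref{high}) with $h=m$. For larger $m$ it suffices to show that $u_i\le\kappa c$ whenever $j+2\le i\le n$.

A customer of such a type $i$ has $\delta_{j+1}\le1$, so by Step~3 he strictly prefers class $j+1$ to class $j$. By Step~2 he is in a class strictly between $j$ and $i$. The customers of type $i$ have load $1/c-1/U$. Adding the load of class $j$, we get
\begin{equation}\label{count}
\frac1{u_i}\ge\frac1c+\Big(\frac1w-\frac1U\Big).
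\end{equation}
In particular, $u_n<c\le A$. By (\ref{high}) with $h=n$, it follows that $Uw\le AU+u_n\le U^2-1$, and therefore $1/w-1/U\ge U^{-3}$. Now (\ref{count}) gives $u_i\le c/(1+U^{-3})\le\kappa c$.

\emph{Step 5.} Let $n\ge2$. A member of class $m$ weakly prefers it to class $m-1$, so
\[
\kappa A\delta_m\le u_m(u_{m-1}-1)\le u_m(\kappa c-1).
\]
Thus $\delta_m\le\theta x$, where $x=u_m(c-1/\kappa)/(c-1)<u_m\le c$. By (\ref{prop}), $\xi_m\le x$. By (\ref{xi}), the load of such customers is less than $1-1/u_m$, which is the load of class $m$. This contradiction shows that $j=n$.
\end{proof}

By (\ref{prop}), the revenue tends to $A\,\E\min\{U,S\}$ as $\kappa\to1$. We next compute this limit. When $U>U_n$, let
\[
g(x)=\min\{\max\{x,a(r^*)\},\,b(r^*)\}.
\]

\begin{lemma}\label{pay}
For the ranks constructed above, $S\ge U$ almost surely if $U\le U_n$. If $U>U_n$, then
\[
A\,\E\min\{U,S\}=nA\,\E g(\xi)=nU\Big(\log r^*+\frac N{r^*}\Big)<AU .
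\]
\end{lemma}

\begin{proof}
Let $U\le U_n$. If $t=r_n$, then $S\ge H(r_n)\ge U$ by (\ref{ab}). If $t=\sigma$, then $S\ge c+N>U$. Outside $E_0$ this holds because one rank exceeds $c$, and on $E_0$ it follows from (\ref{body}).

Let $U>U_n$. Then $r_n<r^*<U$ and $H(r^*)=U$. Write $a=a(r^*)$ and $b=b(r^*)$. Since $b=U-Na<c$, we have $r^*<\sigma$ and $t=r_n$. If one rank of a customer exceeds $b$, then the others are below $a$, and $S>U=\sum_jg(\xi_j)$. Otherwise all his ranks lie in $[a,b]$, and $\sum_jg(\xi_j)=S\le U$. This proves the first equality. It also proves the final inequality, since $S=H(r)<U$ for $r_n<r<r^*$. Finally, $a=U/(r^*+N)$, and (\ref{xi}) gives
\[
\rho\,\E g(\xi)=\log\frac ba+a-\frac bU=\log r^*+\frac{U-r^*}{r^*+N}=\log r^*+\frac N{r^*}.\qedhere
\]
\end{proof}

\subsection{Optimality}

A mechanism may let customers skip classes, and it may aim at an equilibrium in which several classes are used. The next theorem shows that neither helps. We compare the queue with an auxiliary game in which step $j$ is worth the upper bound in (\ref{step}). That game has strategic complements, so the monotone iteration of best responses of \cite{Top} applies to it, as in \cite{Seg}.

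\begin{theorem}\label{upper}
For every $n\ge1$ and every mechanism there are random variables $\zeta_1,\dots,\zeta_n$, each stochastically smaller than or equal to $\xi$, and an equilibrium whose revenue is at most $A\,\E\min\{U,\zeta_1+\dots+\zeta_n\}$.
\end{theorem}

\begin{proof}
Start with $v^0=(1,\dots,1)$. Given $v^k$, let $K^k$ be the smallest maximizer of $A(v_1^k+\dots+v_h^k)-P_h$ over $0\le h\le n$, and put
\[
v_j^{k+1}=\frac1{1-\rho\,\P(K^k\ge j)} .
\]
The smallest maximizer is nondecreasing in the vector $v^k$. As $v^1\ge v^0$, both sequences are nondecreasing. Denote their limits by $v$ and $K$. Then $v_j=1/(1-\rho\,\P(K\ge j))$, and $K$ maximizes $A(v_1+\dots+v_h)-P_h$.

Return to the queue, forbid each customer the classes above his $K$, and take an equilibrium $J$ of this restricted game. As $J\le K$, we have $u_j\le v_j$ for all $j\ge1$. For $h>K$, (\ref{step}) gives
\[
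P_h-P_K\ge A\sum_{j=K+1}^hv_j\ge W_K-W_h .
\]
No forbidden class is better than $K$, so $J$ is an equilibrium of the original game.

For $j\le K$, let $\zeta_j=v_j^k$, where $k$ is the first index with $K^k\ge j$. For $j>K$, let $\zeta_j=v_j$. If $x\ge v_j$, then $\P(\zeta_j\le x)=1$. If $v_j^k\le x<v_j^{k+1}$, then
\[
\rho\,\P(\zeta_j\le x)\ge\rho\,\P(K^k\ge j)=1-\frac1{v_j^{k+1}}>1-\frac1x .
\]
Hence $\zeta_j$ is stochastically smaller than or equal to $\xi$.

Put $K^{-1}=0$. Whenever $K^{k-1}=h<h'=K^k$, the optimality of $h'$ gives $P_{h'}-P_h\le A(\zeta_{h+1}+\dots+\zeta_{h'})$. Summing over these jumps, $P_K\le A\sum_{j\le K}\zeta_j$. Also, $W_K\le U+A\sum_{j>K}\zeta_j$, by (\ref{step}) and since $W_n\le U$. The customer may choose either class $0$ or class $K$, so
\[
P_J+W_J\le\min\{U^2,P_K+W_K\}\le U+A\min\Big\{U,\sum_{j=1}^n\zeta_j\Big\}.
\]
Take expectations and use (\ref{mean}).
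\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Theorem~\ref{unique} and Lemma~\ref{pay} show that the stated values are approached in the stated way. As $R_n\le AU$ always holds, only the upper bound for $U>U_n$ remains. We use a truncation bound of the kind introduced in \cite{EP}. For all $x_1,\dots,x_n$,
\[
\min\Big\{U,\sum_jx_j\Big\}\le\sum_jg(x_j).
\]
Indeed, if some $x_j$ exceeds $b(r^*)$, the right-hand side is at least $H(r^*)=U$. Otherwise $g(x_j)\ge x_j$ for all $j$. Since $g$ is nondecreasing, Theorem~\ref{upper} gives $R_n\le nA\,\E g(\xi)$. By Lemma~\ref{pay}, this is the value in (\ref{formula}).
\end{proof}

\noindent{\bf Remark.} In equilibrium the lower classes are empty and service is first-come first-served. When $\rho\le\rho_n$, all customers even pay the same amount, $\kappa AU$. The only random prices are those that nobody pays.

\medskip\noindent{\bf Remark.} In an $M/G/1$ queue with nonpreemptive priorities and a service time $B$ with finite variance, the mean queueing time in class $j$ is $\frac12\lambda\E(B^2)u_ju_{j+1}$. See, e.g., \cite{Hav}. If customers do not know their own service times, the results of this paper hold there too, with all prices and revenues multiplied by $\frac12\lambda\E(B^2)$.

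\subsection{When the load is heavy}

Under a heavy load, $n$ classes yield almost $n$ times as much as one, until the revenue of the auction is reached.

\begin{corollary}\label{heavy}
For all $n\ge1$, $R_n\le nU\log U$. If $R_n<AU$, then $R_n\ge nU(\log U-0.1)$. Consequently, when $\log U>0.1$, the smallest number $n^*$ of paid classes with $R_{n^*}=AU$ satisfies
\[
\frac{U-1}{\log U}\le n^*<1+\frac{U-1}{\log U-0.1}.
\]
In particular, $n^*\sim U/\log U$ as $\rho\to1$.
\end{corollary}

\begin{proof}
The first bound follows from Theorem~\ref{upper}, as $A\,\E\xi=U\log U$. The second is clear for $n=1$. For $n\ge2$, put $x=(n-1)/r^*\in[0,1]$. Then $U=r^*(1+x+x^2)$, and (\ref{formula}) becomes
\[
R_n=nU\big(\log U-[\log(1+x+x^2)-x]\big).
\]
The expression in square brackets increases on $[0,1]$ from $0$ to $\log3-1<0.1$. Now apply the first bound to $n^*$ and the second to $n^*-1$.
\end{proof}

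\section{Profit maximization: A common price list}

Suppose now that the menu may not be random. Denote by $C_n$ the supremum of the lowest equilibrium revenue over all price lists. Call a list \emph{pooling} if it has a unique equilibrium and all customers select the same class in it. Define $\pi_0=0$ and
\[
\pi_{k+1}=\min\Big\{\pi_k+A,\ A\,\frac{1+\sqrt{1+4\pi_k}}2\Big\}.
\]
This sequence strictly increases to the fixed point $AU$.

\begin{theorem}\label{common}
Let $n\ge1$.
\begin{enumerate}
\item[(i)] The supremum of the revenue of pooling lists is $\pi_n$.
\item[(ii)] $\pi_n\le C_n\le nA$, with equality throughout if $n\le A$.
\item[(iii)] $C_n<AU$.
\end{enumerate}
\end{theorem}

\begin{proof}
A class whose price is infinite, or is at least that of a higher class, is never used. Deleting it does not change the equilibria. So we may assume that $0=p_0<p_1<\dots<p_n<\infty$, possibly with a smaller $n$.

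In an equilibrium all customers have the same total cost $y$, and the revenue is $y-U$. The equilibrium conditions are $u_ju_{j+1}\ge y-p_j$, with equality if $u_j>u_{j+1}$. For real $y$, define accordingly
\[
u_{n+1}(y)=1,\qquad u_j(y)=\max\Big\{u_{j+1}(y),\frac{y-p_j}{u_{j+1}(y)}\Big\}.
\]
The equilibria correspond to the roots of $u_0(y)=U$. The function $u_0$ is continuous and equals $1$ for $y\le1$. The worst equilibrium is the smallest root $y^*$, and $u_0<U$ to its left.

The \emph{shortened list} is $0,p_2-p_1,\dots,p_n-p_1$. For it, the role of $u_0$ is played by $y\mapsto u_1(y+p_1)$. Denote its top price by $x=p_n-p_1$, and let $s=(1+\sqrt{1+4x})/2$, so that $s^2=s+x$. Note also that if $p_1\ge A$, there is an equilibrium in which nobody pays.

(i) We first show by induction that if the worst equilibrium uses only class $m$, then $p_m\le\pi_m$. The classes above $m$ do not affect the recursion for $y\le y^*$, so we may take $m=n\ge1$ and $y^*=p_n+U$. Then $u_1\le u_0<U$ to the left of $y^*$, and $u_1(y^*)=U$. Hence the worst equilibrium of the shortened list also uses only its top class. So $x\le\pi_{n-1}$ and $s<U$. At $y=p_n+s<y^*$ we have $u_n=\dots=u_1=s$, and $u_0<U$ gives $p_n<As$. Together with $p_1<A$, this yields $p_n<\min\{x+A,As\}\le\pi_n$.

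Conversely, suppose that the unique equilibrium of the shortened list uses only its top class, and that $x<p_n<\min\{x+A,As\}$. Equivalently, $0<p_1<\min\{A,s(U-s)\}$. Let $y<p_n+U$ and $z=u_1(y)$. Then $1\le z<U$, and the recursion gives $y\le p_1+z^2$ and $y\le p_n+z$. If $z\le s$, concavity gives $p_1<z(U-z)$, so $y<Uz$. If $z>s$, then $y<As+z<Uz$. In both cases $u_0(y)<U$. At $y=p_n+U$ we have $u_n=\dots=u_0=U$, and for larger $y$ we have $u_0\ge u_n>U$. So the unique equilibrium uses only class $n$. By induction and continuity, $p_n$ can be made arbitrarily close to $\pi_n$.

(ii) As $u_0\ge u_1$, the worst revenue exceeds that of the shortened list by at most $p_1$. It is zero if $p_1\ge A$. By induction, $C_n\le nA$. If $0\le x\le A(A-1)$, then $1\le s\le A$ and $As-x=s(U-s)\ge A$. Hence $\pi_n=nA$ for $n\le A$.

(iii) Let $y_0=(U+U^2)/2$. It suffices to consider lists with $y^*>y_0$. Put $\phi=u_1$. On $[y_0,y^*]$ we have $u_0\le U$, that is,
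\begin{equation}\label{cone}
0\le U-\phi(y)\le\frac{U^2-y}U .
\end{equation}
Split $[y_0,y^*]$ into intervals in whose interiors the set $\{j\ge1:u_j>u_{j+1}\}$ is constant. Their number is bounded in terms of $n$ alone. Indeed, $u_{j+1}$ always equals one of at most $2^n$ rational functions of degree at most $n$, and $y-p_j$ is not the square of a rational function.

On one such interval, let $1/\phi=x_1<\dots<x_{k+1}=1$ be the distinct values of $1/u_j$, $j\ge1$. The $i$th class in the above set has $y-p_j=1/(x_ix_{i+1})$, and $\log\phi$ is the alternating sum of the logarithms of these quantities. Therefore
\[
\phi'/\phi=x_1x_2-x_2x_3+\dots\pm x_kx_{k+1}.
\]
For odd $k$ this equals $x_1x_2+x_3(x_4-x_2)+\cdots\ge x_1$, so $\phi'\ge1$. For even $k$ it equals $-x_2(x_3-x_1)-x_4(x_5-x_3)-\cdots\le-x_1(1-x_1)$. Since $\phi\ge(U+1)/2$ by (\ref{cone}), we then have $\phi'\le-\beta$, where $\beta=A/(U+1)$.

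Let $d$ and $d'$ be the values of $U^2-y$ at the left and the right ends of the interval. By (\ref{cone}), $d-d'\le d/U$ in the odd case and $\beta(d-d')\le d'/U$ in the even case. In both cases $d'\ge\gamma d$ for some $\gamma>0$ that depends only on $U$. Hence $U^2-y^*$ is at least a positive constant that depends only on $n$ and $U$.
\end{proof}

\noindent{\bf Remark.} Fix $\alpha\in(0,1)$. To guarantee a fraction $\alpha$ of the revenue of the auction as $\rho\to1$, a common list needs asymptotically $\alpha U$ paid classes. By Corollary~\ref{heavy}, random menus need only $\alpha U/\log U$. At $\rho=0.9$, for example, $C_5=45$ while $R_5=90$.

\medskip\noindent{\bf Remark.} Linearizing the recursion at $AU$ shows that $AU-\pi_n$ decays geometrically, with limiting ratio $\rho/(1+\rho)$. So $C_n$ approaches the revenue of the auction at least this fast, without ever reaching it. We have not determined the exact value of $C_n$ when $n>\max\{1,A\}$.

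\begin{thebibliography}{99}

\bibitem{CWX} Cao, P., Y. Wang and J. Xie (2019), ``Priority service pricing with heterogeneous customers: Impact of delay cost distribution,'' \emph{Production and Operations Management}, {\bf 28}.

\bibitem{CS} Chamberlain, J. and D. Starobinski (2020), ``Social welfare and price of anarchy in preemptive priority queues,'' arXiv:2002.12914.

\bibitem{EP} Embrechts, P. and G. Puccetti (2006), ``Bounds for functions of dependent risks,'' \emph{Finance and Stochastics}, {\bf 10}, 341--352.

\bibitem{GW} Gershkov, A. and E. Winter (2023), ``Gainers and losers in priority services,'' \emph{Journal of Political Economy}, {\bf 131}, 3103--3155.

\bibitem{GH} Glazer, A. and R. Hassin (1986), ``Stable priority purchasing in queues,'' \emph{Operations Research Letters}, {\bf 4}, 285--288.

\bibitem{HLR} Halac, M., E. Lipnowski and D. Rappoport, ``Pricing for coordination,'' working paper.

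\bibitem{HH} Hassin, R. and M. Haviv (2003), \emph{To Queue or Not to Queue: Equilibrium Behavior in Queueing Systems}, Kluwer.

\bibitem{Hav} Haviv, M. (2013), \emph{Queues: A Course in Queueing Theory}, Springer.

\bibitem{HW} Haviv, M. and E. Winter (2020), ``An optimal mechanism charging for priority in a queue,'' \emph{Operations Research Letters}, {\bf 48}, 304--308. arXiv:2002.06533.

\bibitem{Sch} Schmeidler, D. (1973), ``Equilibrium points of nonatomic games,'' \emph{Journal of Statistical Physics}, {\bf 7}, 295--300.

\bibitem{Seg} Segal, I. (2003), ``Coordination and discrimination in contracting with externalities: Divide and conquer?,'' \emph{Journal of Economic Theory}, {\bf 113}, 147--181.

\bibitem{Top} Topkis, D. M. (1979), ``Equilibrium points in nonzero-sum $n$-person submodular games,'' \emph{SIAM Journal on Control and Optimization}, {\bf 17}, 773--787.

\bibitem{WW} Wang, B. and R. Wang (2011), ``The complete mixability and convex minimization problems with monotone marginal densities,'' \emph{Journal of Multivariate Analysis}, {\bf 102}, 1344--1360.

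\bibitem{Wang} Wang, R. (2014), ``Current open questions in complete mixability,'' arXiv:1411.6190.

\bibitem{Win} Winter, E. (2004), ``Incentives and discrimination,'' \emph{American Economic Review}, {\bf 94}, 764--773.

\end{thebibliography}

\end{document}
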